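# Lower Bounds for Score-Based Goodness-of-Fit Testing on Discrete Spaces via a Quartic Energy

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernelized discrete Stein discrepancy (KDSD) test sees a model only through the probability ratios between each observation and its neighbors in a graph. We prove a lower bound for all tests with this access, when the model and the data distribution range over the distributions within a factor of two of a known reference on $N$ points. In the sparse-sample regime, a weighted KDSD statistic nearly matches the bound. Together they determine the detectable total variation distance up to a factor polynomial in the degree, the neighbor ratios of the reference, and $\log N$. The governing quantity is a fourth-power Dirichlet energy.

For the difference Stein operator on $\mathcal X^d$, with a uniform reference, fixed $d$, a fixed small distance and a growing alphabet, the sample complexity is $\Theta(N^{1/2+2/d})$ for $d\ge5$ and $N^{1+o(1)}$ for $d\le4$. A fully known model needs only $\Theta(\sqrt N)$ samples. No kernel and no Stein operator of bounded range improves these rates. We also find the exact exponential rate around the low-temperature Curie–Weiss model, at sufficiently small inverse-polynomial distances.

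## 1. Introduction

A goodness-of-fit test decides whether samples from an unknown distribution $q$ came from a model $p$. If $p$ is a fully known distribution on $N$ points, order $\sqrt N/\varepsilon^2$ samples are necessary and sufficient, in the worst case, to detect total variation distance $\varepsilon$ (Paninski, 2008; Valiant & Valiant, 2017).

For un-normalized models, Yang, Liu, Rao & Neville (2018) introduced the KDSD test, a discrete counterpart of the kernel Stein tests of Chwialkowski et al. (2016) and Liu et al. (2016). It evaluates only the ratios $p(y)/p(x)$, where $x$ is an observation and $y$ is a neighbor of $x$. Their framework leaves both the kernel and the Stein operator open. In one experiment they found a two-sample test to be more powerful. They suggested that the difference operator may miss global changes, and that higher-order operators could help.

This paper asks how much any such choice can help. Score-based methods are known to struggle when a model has well-separated modes (Wenliang & Kanagawa, 2020; Liu et al., 2023). We show that a polynomial loss in $N$ already occurs when $p$ and $q$ are both within a factor of two of uniform. The loss applies to every way of processing the observed ratios.

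Our main result is a lower bound for a general graph and reference distribution, expressed through the energy $\sum_{x\sim y}\mu(x)\mu(y)(h(x)-h(y))^4$. It applies as long as large clusters of nearby observations are unlikely. We pair it with a test whose guarantee involves the same energy. On the lattice of Yang et al. in fixed dimension $d\ge5$, it follows that their statistic with the delta kernel is rate-optimal among all score-based tests. The hard alternatives there differ from the model in the mean of one known bounded function, so a two-sample test detects them with $O(\varepsilon^{-2})$ samples.

The proof uses integration by parts to hide a global drift in a random environment. Observations favor points of higher probability. We arrange for this bias to cancel the drift, to first order, in every small cluster of observations.

**Outline.** Section 2 defines the testing problem and Section 3 states the main theorem. Sections 4 and 5 give the upper and lower bounds. Section 6 discusses related work, Section 7 treats three examples, and Section 8 concludes. The Appendix contains the remaining proofs.

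## 2. Notation and Preliminaries

Let $\mathcal G=(V,E)$ be a connected graph with $N$ vertices and degrees at most $D$, where $D\ge2$. Write $\mathcal N_r(x)$ for the ball of radius $r$ around $x$, and $\mathcal N_r(S)$ for the union of these balls over $x\in S$. Throughout, $\mu$ is a positive *reference* probability mass function (pmf) satisfying
$$\mu(y)\le B\mu(x)\ \text{ for adjacent }x,y,\qquad \max_x\mu(x)\le 1/400 .$$
Let $\mathcal P$ be the set of pmfs $p$ with $\mu/2\le p\le2\mu$.

**Definition 1** (Score-based test). The *score* of $p$ at $x$ is $\mathbf s_p(x)=(1-p(y)/p(x))_{y\sim x}$. A *score-based test* is a possibly randomized function of $(X_i,\mathbf s_p(X_i))_{i=1}^n$, where the $X_i$ are i.i.d. from $q$. It may depend arbitrarily on $\mathcal G$, $\mu$ and the target distance, but it has no other access to $p$.

The Stein operators in Theorem 3 of Yang et al. have the form
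$$\mathcal T_pf(x)=f(x)\sum_y g(x,y)\frac{p(y)}{p(x)}-\sum_y g(y,x)f(y).$$
Suppose $g$ is fixed and supported on the edges and the diagonal. Then the resulting KDSD test is score-based, including its bootstrap. This remains true if the kernel is selected using the data and their scores. Operators of range $r$ are covered by replacing $\mathcal G$ with the graph $\mathcal G^r$ that joins vertices at distance at most $r$.

**Definition 2** (Sample complexity). Let $n^*(\varepsilon)$ be the least $n\ge1$ for which some score-based test rejects with probability

- at most $1/3$ whenever $q=p\in\mathcal P$, and
- at least $2/3$ whenever $p,q\in\mathcal P$ and $\mathrm{TV}(p,q)\ge\varepsilon$.

## 3. Quartic Energy

Orient the edges arbitrarily. For $e=(x,y)$, write $\mu_e=\sqrt{\mu(x)\mu(y)}$ and $\nabla_eh=h(y)-h(x)$.

**Definition 3** (Energy and spread). For $h:V\to\mathbb R$, let
$$\mathcal E(h)=\sum_{e\in E}\mu_e^2(\nabla_eh)^4,\qquad \mathrm{sp}(h)=\sum_{x,y\in V}\mu(x)\mu(y)|h(x)-h(y)|.$$
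Define $\Lambda(\varepsilon)=\min\{\mathcal E(h):|h|\le1,\ \mathrm{sp}(h)\ge\varepsilon\}$, with $\min\emptyset=\infty$.

**Theorem 1.** *There is an absolute constant $C_0$, and for each integer $k\ge1$ a constant $C=C(k)$, such that for every $\varepsilon>0$ with $\Lambda(\varepsilon/40)<\infty$,*
$$\min\left\{\Lambda\big((DB\log N)^C\varepsilon\big)^{-1/2},\ \frac{(DB)^{-C}}{\|\mu\|_{k+1}}\right\}\ \le\ n^*(\varepsilon)\ \le\ C_0DB^3\,\Lambda(\varepsilon/40)^{-1/2}.$$

We call $n<(DB)^{-C}/\|\mu\|_{k+1}$ the *sparse regime*. For uniform $\mu$ and bounded degree, it extends to order $N^{k/(k+1)}$ for any fixed $k$.

Rescaling $h$ gives $\Lambda(t\varepsilon)\le t^4\Lambda(\varepsilon)$ for $0<t\le1$. In the sparse regime, the smallest distance detectable from $n$ samples is therefore
$$\max\{\mathrm{sp}(h):\ |h|\le1,\ \mathcal E(h)\le n^{-2}\}$$
up to a factor $(DB\log N)^{O_k(1)}$. Theorem 4 below is more precise, and gives bounds that are sharp up to constants in two of our examples.

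## 4. Goodness-of-Fit Testing via Weighted KDSD

For $e=(x,y)$, define the Stein feature
$$\psi_e(X)=\mathbb I\{X=y\}-\frac{p(y)}{p(x)}\mathbb I\{X=x\}.$$
Given weights $w_e\ge0$ with $\|w\|_2=1$, set
$$\kappa(X,X')=\sum_e\frac{w_e}{\mu_e}\psi_e(X)\psi_e(X'),\qquad \widehat{\mathbb S}=\frac1{n(n-1)}\sum_{i\ne j}\kappa(X_i,X_j).\tag{1}$$
This statistic is score-based. Let $\mathcal H=\{h:|h|\le1,\ \mathrm{sp}(h)\ge\varepsilon/4\}$ and
$$\tau(w)=\min_{h\in\mathcal H}\sum_ew_e\mu_e(\nabla_eh)^2 .$$

For $p,q\in\mathcal P$, the function $h=(q/p-2)/2$ satisfies $|h|\le1$ and
$$\mathrm{TV}(p,q)\le\sum_{x,y}p(x)p(y)|h(x)-h(y)|\le4\,\mathrm{sp}(h).$$
Thus every alternative gives an element of $\mathcal H$. If $\mathcal H$ is empty there is nothing to detect, so we assume it is nonempty.

**Lemma 2.** *If $\tau(w)>0$, the test that rejects when $\widehat{\mathbb S}\ge\tau(w)/(2B)$ satisfies Definition 2 for $n\ge C_1DB^3/\tau(w)$, where $C_1$ is an absolute constant.*

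*Proof.* With $h$ as above, $\bar\psi_e:=\mathbb E_q\psi_e=2p(y)\nabla_eh$. Hence $\mathbb S:=\mathbb E\widehat{\mathbb S}=\sum_ew_e\bar\psi_e^2/\mu_e$ vanishes under the null. Under an alternative it is at least $\tau(w)/B$. Also
$$\mathbb E_q\psi_e^2=q(y)+\frac{p(y)^2q(x)}{p(x)^2}\le34B^2\mu_e.$$
At most $D$ features are nonzero at any point, and $w_e\le1$. By Cauchy–Schwarz,
$$\zeta_1:=\mathbb E\big(\mathbb E[\kappa(X,X')\mid X]\big)^2\le34DB^2\,\mathbb S,\qquad \zeta_2:=\mathbb E\kappa^2\le34^2DB^4 .$$
The variance of the $U$-statistic is at most $4\zeta_1/n+2\zeta_2/(n(n-1))$. Since $\tau(w)\le4$, we may assume $n\ge2$. Chebyshev's inequality now bounds both errors. □

**Lemma 3.** *Some choice of weights satisfies $\tau(w)^2\ge\Lambda(\varepsilon/40)/3$.*

*Proof.* Put $v(h)=(\mu_e(\nabla_eh)^2)_{e\in E}$. Let $v^*=\sum_jt_jv(h_j)$ be the point of least norm in the convex hull of $v(\mathcal H)$. It is nonzero because $\mathcal G$ is connected. The weights $w=v^*/\|v^*\|_2$ satisfy $\tau(w)\ge\|v^*\|_2$.

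Let $g=\sum_j\sqrt{t_j}Z_jh_j$, with independent standard Gaussians $Z_j$. Let $f=\sin(g+\vartheta)$, with an independent uniform phase $\vartheta$. Then
$$\mathbb E\,\mathcal E(f)\le\mathbb E\,\mathcal E(g)=3\|v^*\|_2^2.$$
For any $x,y$, the standard deviation $s$ of $g(x)-g(y)$ satisfies $\sum_jt_j|h_j(x)-h_j(y)|\le s\le2$. Moreover,
$$\mathbb E|f(x)-f(y)|=\frac4\pi\mathbb E\left|\sin\frac{sZ_1}2\right|\ge\frac{4s}{\pi^2}\mathbb E\big[|Z_1|;\,|Z_1|\le\tfrac\pi2\big]\ge\frac s5 .$$
Thus $\mathbb E\,\mathrm{sp}(f)\ge\varepsilon/20$. We always have
$$\mathcal E(f)\ge\Lambda(\varepsilon/40)\big(40\,\mathrm{sp}(f)/\varepsilon-1\big),$$
as one sees by scaling $f$ down to spread $\varepsilon/40$ when the right side is positive. Taking expectations proves the lemma. □

Lemmas 2 and 3 give the upper bound in Theorem 1.

## 5. Lower Bound for Score-Based Tests

**Theorem 4.** *For each integer $k\ge1$ there is a constant $C=C(k)$ with the following property. Let $h:V\to[-\frac1{20},\frac1{20}]$ satisfy $|\nabla_eh|\le(DB\log N)^{-C}$ on every edge. Let $S$ be the set of endpoints of edges with $\nabla_eh\neq0$. Then, for $0<\varepsilon\le\mathrm{sp}(h)/50$,*
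$$n^*(\varepsilon)\ge(DB)^{-C}\min\Big\{\mathcal E(h)^{-1/2},\ \Big(\sum_{x\in S}\mu(x)^{k+1}\Big)^{-1/(k+1)}\Big\}.\tag{2}$$

To deduce the lower bound in Theorem 1, put $t=(DB\log N)^{-C}/20$. Apply Theorem 4 to $th^*$, where $h^*$ attains $\Lambda(50\varepsilon/t)$, and then enlarge $C$. If no such $h^*$ exists, the bound is trivial.

In the proof, $c_k$ denotes constants depending only on $k$, and $a\lesssim b$ means $a\le(DB)^{c_k}b$. These constants never depend on $C$, which is chosen last. A ball of radius at most $c_k$ has $\lesssim1$ vertices, and $\mu$ varies on it by a factor $\lesssim1$.

Put $R=5^k$ and $R_*=2kR$. Let $\delta(x)$ be the oscillation (maximum minus minimum) of $h$ on $\mathcal N_{2R_*}(x)$. Then
$$\sum_x\mu(x)^2\delta(x)^4\lesssim\mathcal E(h),\qquad \max_x\delta(x)\le4R_*(DB\log N)^{-C}.\tag{3}$$

### 5.1. A Random Environment

We need noise that is rarely large but whose derivatives have bounded moments. Put $\eta=1/(100(k+1))$.

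**Lemma 5.** *There are a smooth positive density $\varphi$ and a number $T=c_k\log N$ such that, for $\xi\sim\varphi$ and integers $1\le l\le k+1$ and $0\le j\le2k$:*

1. *$|\varphi^{(l)}|\le c_kT^l\varphi$;*
2. *$1\le\mathbb Ee^{j\xi}\le c_k$ and $\mathbb E\big[e^{j\xi}|\varphi^{(l)}(\xi)/\varphi(\xi)|^8\big]\le c_k$;*
3. *$\mathbb E\big[e^{j\xi};|\xi|>2\eta\big]\le4^{-k}\eta/N$.*

Let $U=\mathcal N_{3R}(S)$. The *environment* $\omega$ consists of variables $\xi_x^i$ for $x\in U$ and *layers* $i=0,\dots,k$. Under the law $\Pi$ they are i.i.d. with density $\varphi$. Set $\xi^i_x=0$ outside $U$, and write $\xi_x=\sum_i\xi^i_x$.

For a vector of counts $\nu$ with $\nu_x\le k$ on $U$, define the biased law
$$\Pi_\nu(d\omega)\propto\exp\Big(\sum_x\nu_x\xi_x\Big)\Pi(d\omega).$$
It is again a product measure. A *pattern* is a count vector $\gamma$ whose total is between $1$ and $k$.

### 5.2. Flattening Operators

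Let $P$ be the polynomial of degree at most $k-1$ with $P(j)=1/j$ for $j=1,\dots,k$. Put $s_i=5^{i-1}$ for $1\le i\le k$.

Fix such an $i$ and a point $x\in\mathcal N_{2R}(S)$. Let $W=\mathcal N_{3s_i}(x)$, which lies in $U$. Write $\partial_z=\partial/\partial\xi^i_z$, $\partial=\sum_{z\in W}\partial_z$ and $\Phi=\prod_{z\in W}\varphi(\xi^i_z)$. Define
$$c^i_x(z)=-\frac{P(-\partial)\,\partial_z\Phi}{\Phi},\qquad (J_ig)(x)=g(x)+\sum_{z\in W}c^i_x(z)\big(g(z)-g(x)\big).$$
For $x\notin\mathcal N_{2R}(S)$, set $(J_ig)(x)=g(x)$. Each $J_i$ is linear, preserves constants, and depends only on layer $i$. The hidden drift is
$$H=J_1J_2\cdots J_kh .$$

Since $\sum_i3s_i\le R-2$, the value $H(x)$ depends only on $h$ and $\omega$ in $\mathcal N_{R-2}(x)$. Each $c^i_x(z)$ is a linear combination, with total coefficient size $\lesssim1$, of products of ratios $\varphi^{(l)}/\varphi$ at distinct sites. The total derivative order of each product is at most $k$. Lemma 5 and independence of the layers therefore give
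$$|H(x)-h(x)|\lesssim T^{k^2}\operatorname*{osc}_{\mathcal N_{R-2}(x)}h,\qquad \|H(x)-h(x)\|_{L^8(\Pi_\nu)}\lesssim\operatorname*{osc}_{\mathcal N_{R-2}(x)}h.\tag{4}$$

Call $x$ *active* if $x\in\mathcal N_R(S)$. If $x$ is inactive, then $H=h$ is constant on $\mathcal N_1(x)$.

For a pattern $\gamma$, let $\mathcal D_\gamma$ list the differences $\xi^i_y-\xi^i_x$ for $1\le i\le k$, $x\in\operatorname{supp}\gamma$ and $y\sim x$. The key lemma says that $H$ looks flat, on average, from every pattern.

**Lemma 6.** *For every pattern $\gamma$, every $x\in\operatorname{supp}\gamma$ and every $y\sim x$,*
$$\mathbb E_{\Pi_\gamma}\big[H(y)-H(x)\mid\mathcal D_\gamma\big]=0 .$$

*Proof.* We may assume that $x$ is active. The pattern has at most $k-1$ other points. So for some $i\le k$, with $s=s_i$, none of them has distance from $x$ in $(s,5s]$. Call the points of $\gamma$ within distance $s$ of $x$ *near*, and let $j\in\{1,\dots,k\}$ be their total count.

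Condition on all layers other than $i$, and on layer $i$ outside $\mathcal N_{4s}(x)$. This fixes all of $\mathcal D_\gamma$ except the layer-$i$ differences at near points. It also fixes $g=J_{i+1}\cdots J_kh$. Let $F_0$ be a smooth compactly supported function of the remaining differences, and put
$$F=F_0\exp\Big(\sum_{z\text{ near}}\gamma_z\xi^i_z\Big).$$
It suffices to prove $\mathbb E[F\,(H(y)-H(x))]=0$, where the remaining variables are i.i.d. with density $\varphi$.

Take any $x'\in\mathcal N_s(x)$. The ball $W=\mathcal N_{3s}(x')$ lies in $\mathcal N_{4s}(x)$, and it contains every site on which $F$ depends. Differences are unchanged by a common shift, so $\partial F=jF$. Integration by parts, justified by Lemma 5, gives
$$\mathbb E[F\,c^i_{x'}(z)]=\mathbb E[P(\partial)\partial_zF]=\frac1j\,\mathbb E[\partial_zF].$$
Since $\sum_z\mathbb E[\partial_zF]=j\,\mathbb EF$, we obtain
$$\mathbb E[F\,(J_ig)(x')]=\frac1j\sum_zg(z)\,\mathbb E[\partial_zF],$$
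which does not depend on $x'$.

Finally, $1+\sum_{l<i}3s_l\le s$. Hence $H(y)-H(x)$ is a linear combination of the values $(J_ig)(x')$ with $x'\in\mathcal N_s(x)$. Its coefficients are fixed by the conditioning, and they sum to zero because $J_1\cdots J_{i-1}$ preserves constants. □

### 5.3. The Hard Pairs

For $\theta\in\{0,1\}$, let the *observation* $O_\theta(x)$ list, for every $y\sim x$,
$$\xi^i_y-\xi^i_x\quad(1\le i\le k),\qquad \xi^0_y-\xi^0_x+\theta\big(H(y)-H(x)\big).$$
It depends only on the environment in $\mathcal N_R(x)$. Let $O_\theta(\nu)$ collect these lists over $x\in\operatorname{supp}\nu$. For a pattern $\gamma$, let $\delta_\gamma$ be the largest oscillation of $h$ on a ball $\mathcal N_R(x)$ with $x\in\operatorname{supp}\gamma$.

**Lemma 7.** *Under $\Pi_\gamma$, the law of $O_1(\gamma)$ has a density $L_\gamma$ with respect to the law of $O_0(\gamma)$. For $C$ large enough,*
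$$|\log L_\gamma|\le\delta_\gamma\ \text{ everywhere},\qquad \big\|\log L_\gamma(O_0(\gamma))\big\|_{L^4(\Pi_\gamma)}\lesssim\delta_\gamma^2 .$$

Write $L_x$ and $\Pi_x$ when the pattern is a single count at $x$. Note that $L_x=1$ for inactive $x$. The null and alternative pairs are
$$p_0=q_0\propto\mu(x)e^{\xi_x},\qquad p_1\propto\mu(x)e^{\xi_x+H(x)},\qquad q_1\propto\frac{\mu(x)e^{\xi_x}}{L_x(O_1(x))}.\tag{5}$$

*Proof sketch of Theorem 4.* Dividing by $L_x$ makes an isolated observation exactly uninformative. By Lemma 7, a cluster of between $2$ and $k$ observations near $x$ carries information of order $\delta(x)^4$. Such a cluster occurs with probability of order $n^2\mu(x)^2$, so the total information is of order $n^2\mathcal E(h)$. The second term in (2) makes larger clusters near $S$ unlikely. The Appendix gives the complete proof. □

## 6. Related Work and Discussion

**Discrete Stein operators.** Further operators have been built from Markov generators (Hodgkinson et al., 2020; Shi et al., 2022; Srinivasan et al., 2026). When the transition rates depend on $p$ only through neighbor ratios, the resulting tests fall under Definition 1.

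**Limits of score-based methods.** Liu et al. (2023) prove that the kernel Stein test loses its power when the sample size is small relative to the inverse Fisher divergence, as happens for separated Gaussian mixtures. Koehler et al. (2023) relate the efficiency of score matching to isoperimetric constants. These are the closest results we know, and both concern particular procedures. Hagrass et al. (2024) study minimax testing over smoothness classes for a given null. Cribeiro-Ramallo et al. (2025) and Gogolashvili (2026) give lower bounds for estimating the discrepancy itself. Theorem 4 instead bounds the information that the observed scores contain.

**Distribution testing.** The quantity $\sum_x\mu(x)^2h(x)^4$ underlies the lower bounds of Paninski (2008) and Valiant & Valiant (2017). Theorem 1 shows that score access replaces $h$ by its gradient. One case of our proof uses their random-sign construction directly. Elek (2019) introduced an oracle that reveals local ratios of the sampling distribution, for testing graph properties. Bezáková et al. (2020) prove computational hardness of identity testing for Ising models, whereas our bounds are unconditional.

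**Techniques.** The polynomial $P$ plays a role similar to moment matching in property estimation (Wu & Yang, 2019). Lemma 3 combines the least-norm choice of quadratic tests (Ingster & Suslina, 2003) with random Fourier features (Rahimi & Recht, 2007). The coloring argument in the Appendix follows Janson (2004).

**Scope.** The lower bound concerns tests that are valid over the whole class $\mathcal P$. It does not restrict a test tailored to one model or to a parametric family. Nor does it cover tests that compare un-normalized probabilities at distant points, or that run long Markov chains. In the upper bound the threshold is deterministic, and we do not claim that the optimal weights are efficiently computable.

## 7. Applications

### 7.1. The Difference Stein Operator

Let $|\mathcal X|=K$ and $N=K^d$. The cyclic permutation of Yang et al. turns $\mathcal X^d$ into the lattice $\mathbb Z_K^d$. Take $\mu$ uniform, and orient each edge along the permutation. With equal weights, (1) is a constant multiple of their KDSD statistic for the delta kernel $\mathbb I\{x=x'\}$.

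**Corollary 8.** *Fix $d\ge1$, a range $r\ge1$ and $a>0$. Let $\mathcal G$ be the $r$-th power of the lattice. For all large $K$ and all $0<\varepsilon\le1/2000$,*
$$c\min\Big\{\frac{K^2\sqrt N}{\varepsilon^2},\ N^{1-a}\Big\}\le n^*(\varepsilon)\le c'\,\frac{K^2\sqrt N}{\varepsilon^2},$$
*where $c,c'>0$ depend only on $d,r,a$. The delta-kernel statistic attains the upper bound. For fixed $\varepsilon$, it follows that $n^*(\varepsilon)=\Theta(N^{1/2+2/d})$ if $d\ge5$, and $n^*(\varepsilon)=N^{1+o(1)}$ if $d\le4$.*

*Proof.* Take $h(x)=100\varepsilon\cos(2\pi x_1/K)$. The cosine has mean zero and mean square $1/2$, so $\mathrm{sp}(h)\ge\mathbb E_\mu|h|\ge50\varepsilon$. The increments of $h$ are $O(\varepsilon/K)$, so $\mathcal E(h)=O(\varepsilon^4/(NK^4))$. Apply Theorem 4 with $1/(k+1)\le a$.

For the upper bound, use only the lattice edges. The lattice Laplacian has spectral gap $4\sin^2(\pi/K)\ge16/K^2$, and $\mathrm{Var}_\mu h\ge\mathrm{sp}(h)^2/2$ for every $h$. Equal weights thus give $\tau(w)\ge\varepsilon^2/(2K^2\sqrt{dN})$, and Lemma 2 applies.

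For $d\le4$, we have $K^2\sqrt N\ge N$. Conversely, with high probability $O(N\log N+N/\varepsilon^2)$ samples visit every vertex, which reveals $p$, and estimate $q$ to accuracy $\varepsilon/3$. □

On a bounded-degree expander, the same upper-bound argument gives $O(\sqrt N/\varepsilon^2)$. The factor $K^2$ can therefore be removed by using long edges, but not by any operator of bounded range.

### 7.2. The Curie–Weiss Model

Let $V=\{\pm1\}^d$ with $d$ odd, and let $\mu(x)=Z^{-1}\exp\big(\beta(\sum_ix_i)^2/(2d)\big)$ with $\beta>1$. The free-energy barrier is
$$\Gamma_\beta=\max_{0\le t\le1}\Big\{\frac{\beta t^2}2-\frac{1+t}2\log(1+t)-\frac{1-t}2\log(1-t)\Big\}>0 .$$

**Corollary 9.** *Fix $\beta>1$ and $r\ge1$, and join states at Hamming distance at most $r$. There is a constant $C'$ such that, for all large odd $d$ and $2^{-d/8}\le\varepsilon\le d^{-C'}$,*
$$n^*(\varepsilon)=d^{\pm O(1)}\,\frac{2^{d/2}e^{\Gamma_\beta d}}{\varepsilon^2}.$$

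*Proof.* We may take $D=(d+1)^r$ and $B=e^{2\beta r}$. Stirling's formula gives $Z=d^{\pm O(1)}2^de^{\Gamma_\beta d}$. The maximum defining $\Gamma_\beta$ is not attained at $t=1$, so $\max\mu\to0$.

Take $h=50\varepsilon\operatorname{sign}(\sum_ix_i)$, which has spread $50\varepsilon$. On $S$ we have $|\sum_ix_i|<2r$, so $\mu=O(1/Z)$ there. Thus $\mathcal E(h)\le d^{O(1)}\varepsilon^42^d/Z^2$ and $\sum_S\mu^4=O(2^d/Z^4)$. Theorem 4 with $k=3$ gives the lower bound.

For the upper bound, use equal weights on single flips. The sum $\sum_e\mu_e(\nabla_eh)^2$ dominates the Dirichlet form of Glauber dynamics. For fixed $\beta>1$, this chain has spectral gap $d^{\pm O(1)}e^{-\Gamma_\beta d}$ (Ding et al., 2009, Theorem 3). Hence $\tau(w)\ge d^{-O(1)}2^{-d/2}e^{-\Gamma_\beta d}\varepsilon^2$, and Lemma 2 applies. □

**Remark 10** (Comparison with two-sample tests). In Corollaries 8 and 9, the ratio $\sum_x\mu(x)\delta(x)/\mathrm{sp}(h)$ is $O(1/K)$ and exponentially small in $d$, respectively. Case 1 in the proof of Theorem 4 therefore applies. It shows that the lower bounds persist when the alternatives must satisfy $\mathbb E_pf-\mathbb E_qf\ge2\varepsilon$ for one known function $|f|\le1$. For the Curie–Weiss model, $f$ is the sign of the magnetization. Comparing the sample means of $f$ detects these alternatives with $O(\varepsilon^{-2})$ draws from each of $p$ and $q$.

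### 7.3. A Narrow Cut

In the sparse regime, both rates above equal $\sqrt N/\varepsilon^2$ times the inverse spectral gap. That formula is false in general.

**Corollary 11.** *Join two graphs on $N/2$ vertices, each with bounded degree and edge expansion bounded below, by a matching of $M$ edges. Let $\mu$ be uniform. There is a constant $C'$ such that, for large $N$ and $M^{-1/8}\le\varepsilon\le(\log N)^{-C'}$,*
$$n^*(\varepsilon)=\Theta\Big(\frac N{\varepsilon^2\sqrt M}\Big).$$

*Proof.* For the lower bound, apply Theorem 4 with $k=3$ and $h=\pm50\varepsilon$ on the two halves.

For the upper bound, take any $h$. Let $a_1,a_2$ be its medians on the two halves, and put $Q=\sum_e(\nabla_eh)^4=N^2\mathcal E(h)$. Edge expansion gives $\sum|g|=O(\sum|\nabla g|)$ on each half, for any $g$ with median zero. Following Matoušek (1997), apply this to $g=\operatorname{sign}(h-a_i)(h-a_i)^4$ and use Hölder's inequality. This yields $\sum(h-a_i)^4=O(Q)$ on half $i$.

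Summing over the matching then gives $M|a_1-a_2|^4=O(Q)$. Hence $\mathrm{sp}(h)=O((Q/M)^{1/4})$, so $\Lambda(\varepsilon)=\Omega(\varepsilon^4M/N^2)$. Theorem 1 completes the proof. □

The inverse spectral gap here is at least of order $N/M$. The spectral formula thus overestimates the sample complexity by a factor of at least order $\sqrt{N/M}$.

## 8. Conclusion

For distributions within a factor of two of a reference, a quartic energy governs score-based testing in the sparse regime. On the lattice in fixed dimension at least five, it shows that neither a new kernel nor an operator of bounded range improves the worst-case rate of the delta-kernel KDSD statistic. We leave open whether the logarithmic factor in Theorem 1 can be removed, and what the sample complexity is outside the sparse regime for a general reference.

## References

Bezáková, I., Blanca, A., Chen, Z., Štefankovič, D., and Vigoda, E. Lower bounds for testing graphical models: colorings and antiferromagnetic Ising models. *JMLR*, 21, 2020.

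Chwialkowski, K., Strathmann, H., and Gretton, A. A kernel test of goodness of fit. *ICML*, 2016.

Cribeiro-Ramallo, J., Aich, A., Kalinke, F., Aich, A. B., and Szabó, Z. The minimax lower bound of kernel Stein discrepancy estimation. *arXiv:2510.15058*, 2025.

Ding, J., Lubetzky, E., and Peres, Y. The mixing time evolution of Glauber dynamics for the mean-field Ising model. *Communications in Mathematical Physics*, 289, 2009.

Elek, G. Learning very large graphs with unknown vertex distributions. *arXiv:1908.10170*, 2019.

Gogolashvili, D. Minimax estimation of kernel Stein discrepancy: trace versus Hilbert–Schmidt scales. *arXiv:2607.03367*, 2026.

Hagrass, O., Sriperumbudur, B., and Balasubramanian, K. Minimax optimal goodness-of-fit testing with kernel Stein discrepancy. *arXiv:2404.08278*, 2024.

Hodgkinson, L., Salomone, R., and Roosta, F. The reproducing Stein kernel approach for post-hoc corrected sampling. arXiv preprint, 2020.

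Ingster, Y. I. and Suslina, I. A. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

Janson, S. Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms*, 24, 2004.

Koehler, F., Heckett, A., and Risteski, A. Statistical efficiency of score matching: the view from isoperimetry. *ICLR*, 2023.

Liu, Q., Lee, J. D., and Jordan, M. I. A kernelized Stein discrepancy for goodness-of-fit tests. *ICML*, 2016.

Liu, X., Duncan, A. B., and Gandy, A. Using perturbation to improve goodness-of-fit tests based on kernelized Stein discrepancy. *ICML*, 2023.

Matoušek, J. On embedding expanders into $\ell_p$ spaces. *Israel Journal of Mathematics*, 102, 1997.

Paninski, L. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 54, 2008.

Rahimi, A. and Recht, B. Random features for large-scale kernel machines. *NIPS*, 2007.

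Shi, J., Zhou, Y., Hwang, J., Titsias, M. K., and Mackey, L. Gradient estimation with discrete Stein operators. *NeurIPS*, 2022.

Srinivasan, N., Drovandi, C., and South, L. A Gibbs-Stein discrepancy for assessing sample quality in binary spaces. *arXiv:2612.06823*, 2026.

Valiant, G. and Valiant, P. An automatic inequality prover and instance optimal identity testing. *SIAM Journal on Computing*, 46, 2017.

Wenliang, L. K. and Kanagawa, H. Blindness of score-based methods to isolated components and mixing proportions. *arXiv:2008.10087*, 2020.

Wu, Y. and Yang, P. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *The Annals of Statistics*, 47, 2019.

Yang, J., Liu, Q., Rao, V., and Neville, J. Goodness-of-fit testing for discrete distributions via Stein discrepancy. *ICML*, 2018.

## Appendix

**Proof of Lemma 5.** Let $\xi=\alpha+\zeta$, with independent summands. The variable $\alpha$ has density $b(t)\propto\exp(-1/(\eta^2-t^2))$ on $(-\eta,\eta)$. The variable $\zeta$ has the logistic density $\ell(t)=T/(4\cosh^2(Tt/2))$, where $T\ge4k$.

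Since $\ell'/\ell=-T\tanh(Tt/2)$, we have $|\ell^{(l)}|\le c_kT^l\ell$. Convolution preserves this bound, which proves item 1.

For item 2, symmetry gives $\mathbb Ee^{j\xi}\ge1$, and $T\ge4k$ gives $\mathbb Ee^{j\zeta}\le c_k$. Moreover,
$$\frac{\varphi^{(l)}(\xi)}{\varphi(\xi)}=\mathbb E\Big[\frac{b^{(l)}(\alpha)}{b(\alpha)}\,\Big|\,\xi\Big].$$
The ratio $b^{(l)}/b$ is rational with poles only at $\pm\eta$, so all its moments under $b$ are finite. Jensen's inequality completes item 2.

Finally, $|\xi|>2\eta$ forces $|\zeta|>\eta$. The expectation in item 3 is thus at most $c_ke^{-T\eta/2}$. Take $T$ to be a sufficiently large multiple of $\log N$. □

**Proof of Lemma 7.** Consider the graph formed by the edges incident to $\operatorname{supp}\gamma$. Each component has diameter at most $2k$. Let $W$ be the union of the components that contain an active point of $\gamma$. Then $W\subseteq U$ and $|W|\lesssim1$. On each other component, $H$ is constant.

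Choose a root in each component of $W$, and set $v(z)=H(z)-H(\text{root})$. The vector $v$ is independent of layer $0$. Lemma 6 and (4), summed along paths, give
$$\mathbb E[v\mid\mathcal D_\gamma]=0,\qquad \|v\|_1\lesssim T^{k^2}\delta_\gamma,\qquad \mathbb E\|v\|_1^8\lesssim\delta_\gamma^8 .$$

Let $u=(\xi^0_z)_{z\in W}$. Its density is $\Psi(u)\propto\prod_{z\in W}e^{\gamma_zu_z}\varphi(u_z)$. Replacing $u$ by $u+v$ turns $O_0(\gamma)$ into $O_1(\gamma)$. The law of $(\mathcal D_\gamma,u+v)$ has density
$$\widetilde L=\mathbb E\Big[\frac{\Psi(u-v)}{\Psi(u)}\,\Big|\,\mathcal D_\gamma,u\Big]$$
with respect to the law of $(\mathcal D_\gamma,u)$. The rest of layer $0$ is independent of these variables. Hence $L_\gamma=\mathbb E[\widetilde L\mid O_0(\gamma)]$.

In Taylor's formula the linear term has conditional mean zero, so
$$\widetilde L-1=\mathbb E\Big[\int_0^1(1-t)\frac{(\partial_v^2\Psi)(u-tv)}{\Psi(u)}\,dt\,\Big|\,\mathcal D_\gamma,u\Big],$$
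where $\partial_v$ is the derivative in direction $v$.

By item 1 of Lemma 5 and (3), for large $C$ we have $\Psi(u-tv)\le2\Psi(u)$ and $|\partial_v^2\Psi|\lesssim T^2\|v\|_1^2\Psi$. Therefore $|\widetilde L-1|\lesssim T^{2k^2+2}\delta_\gamma^2$, and so $|\widetilde L-1|\le\delta_\gamma/2$ for large $C$. This proves the pointwise bound for a suitable version of $L_\gamma$.

For fixed $v$, a change of variables and item 2 of Lemma 5 give
$$\int\frac{|\partial_v^2\Psi(u-tv)|^4}{\Psi(u)^3}\,du\le8\int\frac{|\partial_v^2\Psi|^4}{\Psi^3}\lesssim\|v\|_1^8 .$$
By Jensen's inequality, $\mathbb E|L_\gamma-1|^4\le\mathbb E|\widetilde L-1|^4\lesssim\delta_\gamma^8$. Since $|\log L_\gamma|\le2|L_\gamma-1|$, the lemma follows. □

**Proof of Theorem 4.** Suppose a test satisfies Definition 2 with $n$ at most the right side of (2). Put $m=100n$. By (2) and (3), the quantities
$$m^2\sum_x\mu(x)^2\delta(x)^4\qquad\text{and}\qquad\sum_{z\in U}(m\mu(z))^{k+1}\tag{6}$$
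can be made smaller than any fixed power of $1/(DB)$ by increasing $C$.

*Step 1: Two Poisson experiments.* Define the intensities
$$\lambda_0(x)=m\mu(x)e^{\xi_x},\qquad \lambda_1(x)=\frac{\lambda_0(x)}{L_x(O_1(x))},$$
and the measures
$$\mathsf M_\theta(d\omega,\nu)=\Pi(d\omega)\prod_x\frac{\lambda_\theta(x)^{\nu_x}}{\nu_x!}.$$
Call $\omega$ *bounded* if $|\xi^i_x|\le2\eta$ for all $i$ and $x$. Call $\nu$ *sparse* if every ball $\mathcal N_{R_*}(z)$ with $z\in U$ has total count at most $k$. Let $\mathsf P_\theta$ be $\mathsf M_\theta$ restricted to bounded $\omega$ and normalized. Let $\mathsf Q_\theta$ be $\mathsf M_\theta$ restricted to sparse $\nu$ and normalized. Both restrictions have finite positive mass.

For large $C$, (3), (4) and Lemma 7 give $|H(x)-h(x)|+|\log L_x|\le1/20$. For bounded $\omega$ we also have $|\xi_x|\le1/50$. All the pmfs in (5) then lie in $\mathcal P$, and $m\mu/2\le\lambda_\theta\le2m\mu$.

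Under $\mathsf P_\theta$, given $\omega$, the counts are independent Poisson variables with means $\lambda_\theta(x)$. Their total is at least $n$ with probability at least $0.99$. On that event, $n$ of the counted points, drawn at random without replacement, are i.i.d. from $q_\theta$. Their scores under $p_\theta$ are computed from $O_\theta(\nu)$ by a rule that does not depend on $\theta$. We may thus run the test on the *view* $(\nu,O_\theta(\nu))$, accepting if there are too few points.

*Step 2: Passing from $\mathsf P_\theta$ to $\mathsf Q_\theta$.* A union bound and (6) give $\mathsf P_\theta(\nu\text{ not sparse})\le0.01$.

Under $\mathsf Q_0$, the law of $\omega$ given $\nu$ is $\Pi_\nu$. Under $\mathsf Q_1$, it is $\Pi_\nu$ reweighted by $\prod_xL_x(O_1(x))^{-\nu_x}$. For $z\in U$, at most $k$ of these factors, counted with multiplicity, involve the environment in $\mathcal N_R(z)$. Each lies in $[1/2,2]$. Conditioning on the environment outside this ball shows that
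$$\text{the law of }\omega|_{\mathcal N_R(z)}\text{ under }\mathsf Q_\theta(\,\cdot\mid\nu)\text{ is at most }4^k\text{ times its law under }\Pi_\nu.\tag{7}$$
Item 3 of Lemma 5 now gives $\mathsf Q_\theta(\omega\text{ not bounded})\le(k+1)\eta=0.01$. The laws $\mathsf P_\theta$ and $\mathsf Q_\theta$ agree after conditioning on both boundedness and sparsity. Hence
$$\mathrm{TV}(\mathsf P_\theta,\mathsf Q_\theta)\le0.02 .\tag{8}$$

*Step 3: The likelihood ratio of the views.* Link two points of $\operatorname{supp}\nu$ when their distance is at most $2R$, and call the resulting components *groups*. Under $\Pi_\nu$, the observations of different groups are independent. On a group with no active point, $O_0=O_1$. If $\nu$ is sparse, every group with an active point has total count at most $k$, because $R_*=2kR$.

Order the vertices. For an active $z$, define $Y_z$ as follows. Suppose $z$ is the first active point of a group, and the restriction $\gamma$ of $\nu$ to that group has total count at most $k$. Then set
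$$Y_z=\log L_\gamma-\sum_x\gamma_x\log L_x,$$
evaluated at the observed values. Otherwise set $Y_z=0$. With $Y=\sum_zY_z$, the density of the view under $\mathsf Q_1$ relative to $\mathsf Q_0$ is proportional to $e^Y$. A group with total count one contributes exactly zero.

Let $\overline{\mathsf Q}$ be $\mathsf M_0$ restricted to $\{\nu_x\le k\text{ for all }x\in U\}$ and normalized. Then $\mathsf Q_0$ is $\overline{\mathsf Q}$ conditioned on sparsity. Under $\overline{\mathsf Q}$, the tuples $(\nu_x,\xi^0_x,\dots,\xi^k_x)$ are independent across sites.

For $x\in U$ and $l\le k$, the probability that $\nu_x=l$ is proportional to $(\mathbb Ee^{l\xi})^{k+1}(m\mu(x))^l/l!$, where $\xi\sim\varphi$. Outside $U$, the count is Poisson. By Lemma 5, the $j$-th factorial moment of $\nu_x$ is at most $c_k(m\mu(x))^j$. Consequently, for $j\le k+1$,
$$\overline{\mathsf Q}\big(\nu(\mathcal N_{R_*}(z))\ge j\big)\lesssim(m\mu(z))^j .\tag{9}$$
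In particular, (6) gives $\overline{\mathsf Q}(\nu\text{ sparse})\ge1/2$.

Lemma 7 bounds $\log L_\gamma$ in $L^2(\Pi_\gamma)$. It also bounds $\log L_x$ there, for $x\in\operatorname{supp}\gamma$. This follows by Cauchy–Schwarz, since $d\Pi_\gamma/d\Pi_x$ has $L^2(\Pi_x)$ norm at most $c_k$. Using (9) with $j=2$, we obtain
$$\mathbb E_{\overline{\mathsf Q}}Y_z^2\lesssim m^2\mu(z)^2\delta(z)^4,\qquad |Y_z|\le(k+1)\delta(z).$$

Under $\overline{\mathsf Q}$, the variable $Y_z$ depends only on sites in $\mathcal N_{R_*}(z)$. Color the active points with $\chi\lesssim1$ colors so that these balls are disjoint within each color. For large $C$, we have $|Y_z|\le1/(4\chi)$. Apply Hölder's inequality across colors, independence within colors, and $e^t\le1+t+t^2$ for $|t|\le1$. This gives
$$\mathbb E_{\overline{\mathsf Q}}\,e^{2(Y-\mathbb EY)}\le\exp\Big(4\chi\sum_z\mathbb E_{\overline{\mathsf Q}}Y_z^2\Big).$$
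By (6), the right side is as close to $1$ as we wish. Jensen's inequality gives $\mathbb Ee^{Y-\mathbb EY}\ge1$, so $\mathbb E(e^{Y-\mathbb EY}-1)^2$ is as small as we wish. The views under $\mathsf Q_0$ and $\mathsf Q_1$ therefore have total variation distance at most
$$\frac{\mathbb E_{\overline{\mathsf Q}}\,|e^{Y-\mathbb EY}-1|}{\overline{\mathsf Q}(\nu\text{ sparse})}\le0.01 .$$
By (8), the views under $\mathsf P_0$ and $\mathsf P_1$ have distance at most $0.05$.

*Step 4: Separation.* Put $\rho(x)=H(x)-h(x)+\log L_x(O_1(x))$, so that $q_1\propto p_1e^{-h-\rho}$. This remainder vanishes outside $U$. By (4), (7) and Lemma 7, $\mathbb E_{\mathsf Q_1}|\rho(x)|\lesssim\delta(x)$. Markov's inequality and (8) give a number $A\lesssim1$ such that
$$\sum_x\mu(x)|\rho(x)|\le A\sum_x\mu(x)\delta(x)\tag{10}$$
with $\mathsf P_1$-probability at least $0.97$. We distinguish two cases.

*Case 1: $500A\sum_x\mu(x)\delta(x)\le\mathrm{sp}(h)$.* Let $h_0$ be a $\mu$-median of $h$, and let $f=\operatorname{sign}(h-h_0)$. Then $|\mathbb E_\mu f|\le1/2$, and so
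$$\sum_{x,y}\mu(x)\mu(y)\big(f(x)-f(y)\big)\big(h(x)-h(y)\big)=2\,\mathbb E_\mu\big[|h-h_0|(1-f\,\mathbb E_\mu f)\big]\ge\frac{\mathrm{sp}(h)}2 .$$
Every term on the left is nonnegative. Since $p_1\ge\mu/2$ and $|h|\le1/20$, it follows that
$$-\mathrm{Cov}_{p_1}(f,e^{-h})\ge\frac{e^{-1/20}}{16}\,\mathrm{sp}(h)\ge\frac{\mathrm{sp}(h)}{18}.$$
On the event (10),
$$\big|\mathrm{Cov}_{p_1}(f,e^{-h-\rho}-e^{-h})\big|\le5\sum_x\mu(x)|\rho(x)|\le\frac{\mathrm{sp}(h)}{100}.$$
Since $|h+\rho|\le1/10$, we conclude that
$$\mathbb E_{p_1}f-\mathbb E_{q_1}f=-\frac{\mathrm{Cov}_{p_1}(f,e^{-h-\rho})}{\mathbb E_{p_1}e^{-h-\rho}}\ge\frac{\mathrm{sp}(h)}{25}\ge2\varepsilon .$$
In particular, $\mathrm{TV}(p_1,q_1)\ge\varepsilon$. The test therefore rejects with probability at least $2/3-0.04$ under $\mathsf P_1$, and at most $1/3$ under $\mathsf P_0$. This contradicts Step 3.

*Case 2: $500A\sum_x\mu(x)\delta(x)>\mathrm{sp}(h)$.* Here the classical random-sign construction suffices. Put $a(x)=500A\delta(x)$, which is at most $1/10$ for large $C$. Take $p=\mu$ under both hypotheses, so that the scores carry no information. Under the alternative, take $q\propto\mu(1+a\sigma)$, with independent uniform signs $\sigma(x)$.

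Compare Poisson counts of intensity $m\mu$ with the mixture over $\sigma$ of Poisson counts of intensity $m\mu(1+a\sigma)$. The $\chi^2$ divergence of the mixture from the null is
$$\prod_x\cosh\big(m\mu(x)a(x)^2\big)-1\le\exp\Big(\frac{m^2}2\sum_x\mu(x)^2a(x)^4\Big)-1 .$$
By (6), the two laws have total variation distance at most $0.05$ for large $C$.

By Chebyshev's inequality, $|\mathbb E_\mu\sigma|\le1/2$ with probability at least $1-4\max\mu\ge0.99$. On this event,
$$\mathbb E_q\sigma-\mathbb E_\mu\sigma=\frac{\mathbb E_\mu a-\mathbb E_\mu\sigma\cdot\mathbb E_\mu(a\sigma)}{1+\mathbb E_\mu(a\sigma)}\ge\frac{\mathbb E_\mu a}{2.2}\ge2\varepsilon .$$
Thus $\mathrm{TV}(p,q)\ge\varepsilon$. Running the test on the counts as in Step 1 gives the same contradiction. □
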